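# Complexity of Causal Prediction with Many-Valued Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal theory is a system of structural equations, possibly with feedback, that has exactly one solution under every action. This paper determines how hard that solution is to find when the number of values per variable may grow with the number n of variables. Two sources of knowledge are considered, experiments and equations. Suppose that every experiment holds at least m of the n variables fixed, where 1 ≤ m < n, and that each has k = (2n−1)q values, q ≥ 3. Then ½(k/6n)^m experiments may be needed merely to tell whether a binary input is causally irrelevant to a binary output or determines it, and 2(m+1)k^m always suffice. When the equations are given as circuits, finding the solution, or a proof that the system is not a causal theory, is complete for the class UEOPL, already with fewer than 8n² values per variable. The construction behind both results also shows that every finite system of counterfactuals satisfying Degeneracy and Composition becomes a causal theory when each value is split into 2n−1 values. The hardness results do not cover ranges of constant size.

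## 1 Introduction

In [Galles and Pearl, 1997], statements about actions were interpreted in *causal theories*, systems of equations that remain uniquely solvable whichever variables are held fixed. Feedback is permitted, and the uniqueness requirement yields a rule, Reversibility, by which the outcome of one experiment can be deduced from the outcomes of more tightly controlled ones. This paper asks what such deductions cost. A recursive theory is solved by evaluating each equation once. A theory with feedback also determines the effect of every action, but the definition offers no method of finding it other than search.

The logic of these theories was studied further in [Halpern, 2000], [Bonet, 2001] and [Halpern, 2013]. The cost of solving them has been studied under other names. A causal theory on binary variables is the same object as a *unique sink orientation* of a cube [Szabó and Welzl, 2001]. The lower bound on the number of evaluations needed to solve one was long almost quadratic [Schurr and Szabó, 2004], and has recently been raised to almost cubic [arXiv:2612.31706] and to $n^{\Omega(\log n)}$ [arXiv:2612.37748]. The class UEOPL of search problems was introduced in [Fearnley et al., 2020], where it is shown that systems uniquely solvable along *one ordering* of the variables are complete for it. Those authors conjecture the same for unique sink orientations, and identify the obstacle: a hard instance must stay uniquely solvable under *all* actions. With exponentially large ranges the obstacle disappears, since a whole system can be packed into a pair of variables. We remove it for ranges of polynomial size, whose values can be listed.

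The question matters to an experimenter as well. Suppose that a biologist can study a regulatory network only while at least m of its components are clamped. She may choose the components and their levels, repeat the experiment under identical background conditions, and measure everything without error. She wishes to know whether a drug will change a symptom when nothing else is clamped. Reversibility guarantees that her experiments determine the answer. Since unique solvability imposes exponentially many constraints on the mechanisms, one might hope that a few well-chosen experiments would reveal it.

We show that this hope fails in the worst case. The number of experiments she needs is exponential in m, and exhaustive search is optimal up to a factor O(n) in the base of the exponential (Theorem 2). If she is given the equations, her problem is UEOPL-complete (Theorem 3). Thus unique solvability under all actions gives no computational advantage over unique solvability along a single ordering. Both proofs use a way of manufacturing causal theories by attaching one of 2n−1 tags to each value. The same device shows that any failure of Reversibility can be repaired by refining the values of the variables (Theorem 1).

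Section 2 fixes notation. Section 3 gives the tagging construction and compares it to Lewis's semantics. Section 4 treats prediction from experiments, and Section 5 prediction from equations.

## 2 Causal Theories

Let $X_1,\ldots,X_n$ be variables with finite ranges $D_1,\ldots,D_n$. An *action* $z$ assigns values to some of the variables, and $|z|$ is the number of variables assigned. The others are *free*. We regard an action as a set of entries $(i,a)$, so $z\subseteq z'$ means that $z'$ extends $z$. We write $z+(i,a)$ for $z$ with one entry added. A *state* is an action with no free variable, and $v_{-i}$ is the state $v$ with its $i$th entry deleted.

**Definition 1** (Causal Theory) *Consider a system of equations*

$$x_i=f_i(x_{-i}),\qquad i=1,\ldots,n.$$

*A state* solves *an action $z$ if it extends $z$ and satisfies the equations of all variables free in $z$. The system is a* causal theory *if every action $z$ has exactly one solution, written $\sigma(z)$.*

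This is the definition of [Galles and Pearl, 1997] with the exogenous variables held at one value $u$. Their $Y_z(u)$ is the $Y$-component of $\sigma(z)$. A function $f_i$ may ignore any of its arguments. A variable $X$ is *causally irrelevant* to $Y$ given $Z$ if, in every action that fixes $X$ and $Z$ (and possibly more), changing the value of $X$ leaves the solution for $Y$ unchanged.

**Definition 2** (Response Function) *A* response function *is a map $\lambda$ from actions to states that satisfies*

- *(Degeneracy) $z\subseteq\lambda(z)$;*
- *(Composition) $z\subseteq z'\subseteq\lambda(z)\Longrightarrow\lambda(z')=\lambda(z)$.*

Read: Actions succeed, and holding variables at the values they would have taken anyway changes nothing.

The solution map of a causal theory is a response function, because a solution of $z$ also solves every extension of $z$ that it contains. It has the further property of *Reversibility*,

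$$Y_{zw}=y\ \ \&\ \ W_{zy}=w\ \Longrightarrow\ Y_z=y,$$

which a general response function need not have.

## 3 Reversibility and Coarse Variables

Galles and Pearl attribute failures of Reversibility to an incomplete description of the state, and propose to repair them by adding the history of the system to the exogenous variables. We show that a different repair is always available. It adds no variables, and only divides the values of the existing ones.

**Definition 3** (Refinement) *Let $\lambda$ map actions to states over ranges $D_i$. A causal theory over ranges $D_i'$* refines *$\lambda$ if there are surjections $\pi_i:D_i'\to D_i$ such that*

$$\pi(\sigma(z))=\lambda(\pi(z))$$

*for every action $z$ over the $D_i'$, where $\pi$ is applied entry by entry.*

Read: An experimenter who cannot tell apart values with the same image will record $\lambda$, whichever of those values her instruments happen to set.

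**Theorem 1** (Refinement)

*(i) A map from actions to states is refined by some causal theory iff it is a response function.*

*(ii) Every response function on $n$ variables has a refinement in which each value is split into $2n-1$ values.*

*(iii) For every $n\ge2$ there is a response function on $n$ binary variables all of whose refinements split some value into at least $n$ values.*

### 3.1 Comparison to Lewis's Counterfactuals

Rank all states in a strict order, and let $\lambda(z)$ be the first state that extends $z$. This is the semantics of [Lewis, 1973] with unique closest worlds, and $\lambda$ is a response function. Closest-world models and causal theories with feedback are known to be incomparable [Halpern, 2013]. Theorem 1 shows that each of these ranked models is nevertheless a causal theory observed coarsely.

For example, let $X,Y,W$ be binary, with $X=0$ unless it is set. If exactly one of $Y,W$ is fixed, let the other copy it. If neither is fixed, let both copy $X$. This is a response function in which $X$ is irrelevant to $Y$ given $W$, and to $W$ given $Y$, yet controls both. Hence the Right-Intersection axiom of Galles and Pearl, although true of the exact values in every causal theory, can fail for coarse readings of those values.

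Coarse readings can also erase the difference between seeing and doing.

**Corollary 1** *For every strictly positive distribution $P$ on $D_1\times\cdots\times D_n$ there is a causal theory with a finite random exogenous variable, and with each value split into $2n-1$ values, in which the coarse state under any action $z$ has distribution $P(\,\cdot\mid\pi(z))$.*

**Proof:** Rank the states $v$ in increasing order of independent exponential variables with rates $P(v)$; this is the choice model of [Luce, 1959]. The first state extending a coarse action has the conditional distribution given that action. Take the ranking as the exogenous variable, and apply Theorem 1(ii) to each ranking. □

The closest earlier result is in [Ibeling and Icard, 2023], where every potential-outcome model, even one violating Composition, is obtained as an abstraction of one that a structural model represents. There the finer model is matched on a selected family of actions. Definition 3 requires a match on all actions, which is why Composition is necessary here.

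### 3.2 Tagged Theories

Let $M=2n-1$. A *tagged value* of $X_i$ is a pair consisting of a *tag* in $\{1,\ldots,M\}$ and a *content* in $D_i$. The free variables will respond to an action by taking a tag that the action does not use. We need to recognize afterwards which tag was added last. The following standard matching, from the symmetric chain decomposition of [de Bruijn et al., 1951] and [Greene and Kleitman, 1976], does this.

**Lemma 1** *To each $S\subseteq\{1,\ldots,M\}$ with $|S|\le n-1$ one can assign a tag $\mathrm{next}(S)\notin S$ so that the map $S\mapsto S\cup\{\mathrm{next}(S)\}$ is injective. The map and its partial inverse are computable in polynomial time.*

**Proof:** Put $h_S(t)=2|S\cap\{1,\ldots,t\}|-t$ for $0\le t\le M$, and let $t^*$ be the last point at which $h_S$ is largest. Since $h_S(M)<0=h_S(0)$, we have $t^*<M$, and therefore $t^*+1\notin S$. Let $\mathrm{next}(S)=t^*+1$, and $T=S\cup\{t^*+1\}$.

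Up to $t^*$ we have $h_T=h_S$. After $t^*$ we have $h_T=h_S+2\le h_S(t^*)+1$, with equality at $t^*+1$. So $\mathrm{next}(S)$ is the first point at which $h_T$ is largest, and $T$ determines $S$. □

Let $\mathrm{tags}(z)$ be the set of tags occurring in a tagged action $z$. If $\mathrm{tags}(z)=S\cup\{\mathrm{next}(S)\}$ for some $S$, the *predecessor* $z^-$ is obtained by deleting from $z$ all entries tagged $\mathrm{next}(S)$. Otherwise $z$ has no predecessor. In particular, the empty action has none.

A *content rule* $c$ gives, for each tagged action $z$ and each variable $X_i$ free in $z$, a content $c(z)_i\in D_i$. No relation is required between the contents given to different actions. Let $\mathrm{fill}(z)$ be the state that extends $z$ by giving each free $X_i$ the value

$$\big(\mathrm{next}(\mathrm{tags}(z)),\ c(z)_i\big).$$

For a state $z$, $\mathrm{fill}(z)=z$.

**Definition 4** (Tagged Theory) *An action $z$* matches *if it has a predecessor and $z\subseteq\mathrm{fill}(z^-)$. By induction on $|z|$, call $z$* derived *if it matches and $z^-$ is basic, and* basic *otherwise. Put*

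$$\sigma_c(z)=\begin{cases}\mathrm{fill}(z)&\text{if } z \text{ is basic,}\\ \mathrm{fill}(z^-)&\text{if } z \text{ is derived.}\end{cases}$$

*The* tagged theory *of $c$ has the equations $f_i(v_{-i})=\sigma_c(v_{-i})_i$.*

For a basic action $b$, let $[b]$ be the set of actions $z$ with $b\subseteq z\subseteq\mathrm{fill}(b)$.

**Lemma 2** (Tagging) *For every content rule $c$, the sets $[b]$ partition the tagged actions, and $\sigma_c=\mathrm{fill}(b)$ on $[b]$. The tagged theory is a causal theory with solution map $\sigma_c$.*

**Proof:** If $z\in[b]$ and $z\ne b$, then $z$ has the tags of $b$ together with $\mathrm{next}(\mathrm{tags}(b))$. By Lemma 1, $z^-=b$, so $z$ is derived. Hence a basic action lies only in its own set, and a derived action $z$ lies exactly in $[z^-]$. This proves the first statement.

Let $v$ be a state, and let $b$ be the basic action with $v\in[b]$. Then $v=\mathrm{fill}(b)$. No other basic action has this fill, because the sets are disjoint. So

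$$\sigma_c(z)=v\iff b\subseteq z\subseteq v. \tag{1}$$

Taking $z=v_{-i}$, we see that $v$ satisfies equation $i$ iff $X_i$ is free in $b$. Thus $v$ solves $z$ iff $z\subseteq v$ and every variable free in $z$ is free in $b$. By Eq. (1), this holds iff $v=\sigma_c(z)$. □

The chain $z,z^-,z^{--},\ldots$ has at most $n+1$ terms, so $\sigma_c$ is computable in polynomial time whenever $c$ is.

### 3.3 Proof of the Refinement Theorem

**(ii)** Given a response function $\lambda$, let $\pi$ erase tags, and put $c(z)_i=\lambda(\pi(z))_i$. By Degeneracy, $\pi(\mathrm{fill}(b))=\lambda(\pi(b))$. If $z\in[b]$, then $\pi(b)\subseteq\pi(z)\subseteq\lambda(\pi(b))$, and Composition gives

$$\lambda(\pi(z))=\lambda(\pi(b))=\pi(\sigma_c(z)).$$

**(i)** Sufficiency is (ii). Conversely, suppose that a causal theory refines $\lambda$. Degeneracy follows by lifting an action and projecting its solution. For Composition, let $y\subseteq y'\subseteq\lambda(y)$. Choose $z$ with $\pi(z)=y$, and let $z'$ be the restriction of $\sigma(z)$ to the variables of $y'$. Then $\pi(z')=y'$ and $\sigma(z')=\sigma(z)$, so $\lambda(y')=\lambda(y)$.

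**(iii)** Rank first the binary states with exactly two 1's, then the all-zero state, then the rest. Let $\lambda$ select the first extension of each action. In a refinement, let $M_i$ be the number of values of $X_i$ lying over 0, and call a state *null* if it lies over the all-zero state.

If all variables but $X_i$ are fixed over 0, the solution is null. So exactly $\prod_{j\ne i}M_j$ null states satisfy equation $i$. No null state satisfies two equations $i$ and $j$. Such a state would solve an action leaving only $X_i,X_j$ free, whereas $\lambda$ gives both of them the value 1. Counting null states, we obtain $\sum_i1/M_i\le1$, so some $M_i\ge n$. □

## 4 Prediction from Experiments

Consider an unknown causal theory with binary variables $X,Y$ and further variables $W_1,\ldots,W_n$, each with $k$ values. We wish to learn $Y_x$, the value of $Y$ when $X$ alone is fixed at $x$.

**Definition 5** (Controlled Experiment) *An $m$-controlled experiment chooses an action $z$ that fixes at least $m$ of the $W_i$, and reveals the entire state $\sigma(z)$.*

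Experiments may be chosen adaptively and at random, and computation between them is unlimited.

**Theorem 2** (Cost of Prediction) *Let $1\le m\le n-1$.*

*(i) For any $k$, the values $Y_0$ and $Y_1$ can be found with $2(m+1)k^m$ $m$-controlled experiments.*

*(ii) Let $k=(2n-1)q$, where $q\ge3$ is an integer. Suppose that a procedure makes at most $Q$ $m$-controlled experiments and, on every theory in which one of the following holds, says which with probability at least $2/3$:*

- *(a) $X$ is causally irrelevant to $Y$, given the empty set;*
- *(b) $Y_x=x$ for $x=0,1$.*

*Then*

$$Q\ \ge\ \frac12\left(\frac q3\right)^m\ \ge\ \frac12\left(\frac k{6n}\right)^m. \tag{2}$$

### 4.1 Comparison to Exhaustive Search

When $m=n-1$, the permitted experiments include the evaluation of any single equation at any argument. A recursive theory with a known ordering is solved by $n+2$ such evaluations. With feedback, Eq. (2) gives $\frac12(4/3)^{n-1}$ already for ranges of size $8n-4$. For ranges of size about $n^a$, with $a>1$ fixed, it gives $k^{(1-1/a-o(1))n}$, while the complete tables of the equations have $k^{(1+o(1))n}$ entries. As $a$ grows, the exponent approaches that of reading the whole theory.

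### 4.2 Proof of the Bounds

**(i)** Fix $x$. For each of the $k^m$ assignments $w$ to $W_1,\ldots,W_m$, observe the solution $v$ of the action $(x,w)$. Check whether $v$ satisfies the equations of these $m$ variables, using for each one the experiment that leaves it alone free. A state that passes solves the action $X=x$. By Composition, the solution of that action is among the states examined. □

**(ii)** We give a distribution on theories under which few experiments are of little use.

*The random theory.* Give the $W_i$ tagged values with contents in $\{1,\ldots,q\}$. Choose all contents $c(z)_i$ independently and uniformly, and let the $W_i$ obey the tagged theory of $c$, ignoring $X$ and $Y$. Choose an independent fair bit $\beta$. The equation for $X$ is $x=0$, and the equation for $Y$ is

$$y=1\iff x=1\ \ \&\ \ \beta=1\ \ \&\ \ (w_1,\ldots,w_n)=\sigma_c(\emptyset).$$

By Lemma 2 this is a causal theory. It satisfies (a) if $\beta=0$ and (b) if $\beta=1$. In the rest of the proof, "action" refers to the part of an action that concerns the $W_i$.

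*Opening actions.* To *open* an action $z$ is to disclose $c(z)$ and then, if $z$ has a predecessor, to *test* whether $z$ matches. If it does, $z^-$ is opened in turn. No action is opened twice. When the procedure experiments with $z$, we open $z$.

The resulting chain of tests determines whether $z$ is basic or derived, and if it is derived then $z^-$ has been opened. So $\sigma_c(z)$ is determined by the test results and the contents of opened actions.

Let $O$ be the event that the empty action is ever opened. An experiment has $z\ne\emptyset$. If $\sigma_c(z)=\sigma_c(\emptyset)$, then $z\in[\emptyset]$ by Eq. (1), so $z$ matches and $\emptyset$ is opened. Thus no outcome depends on $\beta$ until $O$ occurs. The procedure is therefore right with probability at most $\frac12+\frac12\Pr(O)$, which forces

$$\Pr(O)\ge\tfrac13. \tag{3}$$

*The chance of a match.* Give a test of $z$ the *weight* $q^{-(|z|-|z^-|)}$, which is the prior probability that $z$ matches. Fix an action $b$. Let $L_b$ be the total weight of the tests performed on actions with predecessor $b$. Let $\theta_b$ be the probability that $b$ is opened by such a test, rather than directly by an experiment. We claim that

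$$\theta_b\le2\,E[L_b]. \tag{4}$$

It suffices to prove this after fixing $\beta$, the coins of the procedure, and all contents except $c(b)$. Consider the run in which every test of an action with predecessor $b$ is declared to fail, stopped if $b$ is opened directly. This run does not depend on $c(b)$. Let $w_1,w_2,\ldots$ be the weights of those tests, in order.

The true run coincides with it until one of the tests succeeds or $b$ is opened directly. By the union bound, $\theta_b\le\min(1,\sum_tw_t)$, and the true run reaches the $t$th test with probability at least $1-\sum_{s<t}w_s$. Hence

$$E[L_b]\ \ge\ \sum_tw_t\max\Big(0,\,1-\sum_{s<t}w_s\Big)\ \ge\ \int_0^{\theta_b}(1-s)\,ds\ \ge\ \frac{\theta_b}2,$$

which proves Eq. (4).

*Counting by the number of free variables.* Let $N_j$ be the expected number of opened actions with exactly $j$ free variables, and let $Q_j$ be the expected number of experiments with such actions. Then $\sum_jQ_j\le Q$, and $Q_j=0$ for $j>n-m$. Each opened action is tested at most once. Summing Eq. (4) over all $b$ with $j$ free variables gives

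$$N_j\le Q_j+2\sum_{g<j}q^{\,g-j}N_g.$$

Put $S_j=\sum_{g\le j}q^gN_g$ and $S_{-1}=0$. Then $S_j\le3S_{j-1}+q^jQ_j$. Since $q\ge3$,

$$S_{n-1}\le\sum_{j\le n-m}3^{\,n-1-j}q^jQ_j\le3^{\,m-1}q^{\,n-m}Q.$$

Finally $Q_n=0$, so

$$\Pr(O)=N_n\le2q^{-n}S_{n-1}\le\frac23\left(\frac3q\right)^mQ.$$

Together with Eq. (3), this gives Eq. (2). □

## 5 Prediction from Equations

The theories of Section 4 are random objects with no short description. We now suppose that the ranges are listed explicitly and that each $f_i$ is given by a Boolean circuit. Such an input may fail to be a causal theory, and we allow a solver to report this by exhibiting a defect.

**Definition 6** (Defect) *A* defect *of a system of equations is either*

- *(D1) an action with two distinct solutions; or*
- *(D2) an action $z$, a variable $X_i$ free in $z$, and, for every $a\in D_i$, a solution of $z+(i,a)$ that violates equation $i$.*

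*The problem* CAUSAL SOLUTION *is to find a solution of the empty action or a defect.*

A system has no defect iff it is a causal theory. Indeed, the absence of (D1) gives uniqueness, and the absence of (D2) gives existence by induction on the number of free variables. Conversely, in a causal theory $\sigma(z)$ is the only solution of $z+(i,\sigma(z)_i)$, which excludes (D2). Nothing is lost by asking about the empty action, since any other action can be built into the equations.

**Theorem 3** (Completeness) CAUSAL SOLUTION *is UEOPL-complete under polynomial-time, promise-preserving reductions. Hardness holds for systems of $n$ variables with fewer than $8n^2$ values each. In particular, finding the solution of a system promised to be a causal theory is PromiseUEOPL-complete.*

A reduction is *promise-preserving* if it maps instances without defects to instances without defects, each problem having its own notion of defect.

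### 5.1 Comparison to Ordered Systems

Let $\Phi:\{0,1\}^d\to\{0,1\}^d$ be given by a circuit. A string $x$ is *stable at* position $t$ if $\Phi(x)_t=x_t$. It *settles* a prefix $p$ if it begins with $p$ and is stable at all later positions.

**Definition 7** (Ordered System) *A* conflict *of $\Phi$ is a pair of strings $x,x'$ whose first difference is at some position $t$, which are both stable at all positions after $t$, and which have $\Phi(x)_t\ne\Phi(x')_t$. The problem* ORDERED SOLUTION *is to find a fixed point of $\Phi$ or a conflict.*

Two facts follow directly from the definition.

- **(C1)** Two distinct strings that settle the same prefix form a conflict.
- **(C2)** If $x^0$ settles $p0$ and $x^1$ settles $p1$, then they form a conflict or one of them settles $p$.

Thus, in the absence of conflicts, every prefix is settled by exactly one string.

ORDERED SOLUTION is the problem One-Permutation Discrete Contraction of [Fearnley et al., 2020] on the hypercube, with the coordinates numbered in reverse. The map $\Phi$ flips the coordinates whose direction is not "zero," and conflicts correspond to their violations. The only fact about UEOPL used in our proof is the following (Theorems 5 and 6 of the arXiv version).

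**Theorem 4** [Fearnley et al., 2020] ORDERED SOLUTION *is UEOPL-complete under polynomial-time, promise-preserving reductions.*

The class contains problems that are hard under cryptographic assumptions such as indistinguishability obfuscation [Bitansky et al., 2015, Hubáček and Yogev, 2017], and by Theorem 3 this hardness passes to CAUSAL SOLUTION.

An ordered system promises nothing when a late bit is fixed and an early bit is free. We shall spread its bits over new variables so that *every* action on the new variables has the effect of fixing a prefix.

### 5.2 Making Every Action Fix a Prefix

Let $n=d^2$, and let $P$ be a prime with $n<P\le2n$. Use $n$ variables with tagged values, whose contents lie in $\{0,1\}\times\mathbb F_P$. Each range has $2P(2n-1)<8n^2$ elements. For an action $z$, put $\ell(z)=\lfloor|z|/d\rfloor$.

For $r\in\{0,1\}^d$, let $R(t)=\sum_{j=1}^dr_jt^{j-1}$ over $\mathbb F_P$, and define a content rule by

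$$c_r(z)_i=\big(r_{\ell(z)+1},\ R(i)\big).$$

This is defined because $\ell(z)<d$ whenever $z$ has a free variable. Write $\sigma_r$ for the solution map of the tagged theory of $c_r$. Any one of these contents reveals the next bit of $r$, and any $d$ of them reveal all of $r$. This is a two-level priority encoding in the sense of [Albanese et al., 1996].

We attach to each action $z$ a binary string $p(z)$ of length $\ell(z)$, which does not depend on $r$.

- If $z$ has no predecessor, $p(z)$ consists of zeros.
- If $z\setminus z^-$ has at least $d$ entries, interpolate a polynomial of degree less than $d$ through the field elements of its first $d$ entries. Let $e_j$ be 1 if the coefficient of $t^{j-1}$ is 1, and 0 otherwise. Append to $p(z^-)$ the bits $e_j$ with $\ell(z^-)<j\le\ell(z)$.
- If $z\setminus z^-$ has fewer than $d$ entries, then $\ell(z)-\ell(z^-)$ is 0 or 1. In the first case put $p(z)=p(z^-)$. In the second, append to $p(z^-)$ the bit stored in the first entry of $z\setminus z^-$.

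The string $p(\emptyset)$ is empty, and $p(v)$ has length $d$ for every state $v$. Both $p$ and $\sigma_r$ are computable in polynomial time. Let $r_{>\ell}$ denote $r$ with its first $\ell$ bits removed.

**Lemma 3** (Prefix) *For every action $z$ and every $r\in\{0,1\}^d$,*

$$p(\sigma_r(z))=p(z)\,r_{>\ell(z)}. \tag{5}$$

Read: The theory stores $r$, and an action overwrites an initial segment of it with bits that depend on the action alone.

**Proof:** Let $z\in[b]$ in the tagged theory of $c_r$. Every $y\in[b]$ other than $b$ has predecessor $b$, and its new entries carry the contents $c_r(b)$. Either decoding rule then recovers the true bits of $r$. So for all $y\in[b]$,

$$p(y)=p(b)\,r_{\ell(b)+1}\cdots r_{\ell(y)}.$$

Apply this to $y=z$ and to $y=\mathrm{fill}(b)=\sigma_r(z)$. □

### 5.3 Proof of Hardness

Given $\Phi$, we feed the stored string back through $\Phi$. Call a state $v$ *balanced at $i$* if it satisfies equation $i$ of the tagged theory of $c_r$, where $r=\Phi(p(v))$. Call $v$ a *balanced solution* of $z$ if it extends $z$ and is balanced at every variable free in $z$. Define *balanced defects* as in Definition 6, with balance in place of the equations.

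**Lemma 4** *The map $v\mapsto p(v)$ is a bijection from the balanced solutions of $z$ to the strings that settle $p(z)$. Its inverse is $x\mapsto\sigma_{\Phi(x)}(z)$.*

**Proof:** Let $v$ be a balanced solution of $z$, and put $x=p(v)$. By Lemma 2, $v=\sigma_{\Phi(x)}(z)$. Eq. (5) gives $x=p(z)\,\Phi(x)_{>\ell(z)}$, which says that $x$ settles $p(z)$.

Conversely, let $x$ settle $p(z)$, and put $v=\sigma_{\Phi(x)}(z)$. Eq. (5) gives $p(v)=x$. So $v$ solves $z$ in the tagged theory of $c_{\Phi(p(v))}$, as required. □

**Lemma 5** *A conflict of $\Phi$ can be computed in polynomial time from any balanced defect.*

**Proof:** For (D1), use Lemma 4 and (C1).

For (D2), let $v^a$ be the given balanced solution of $z+(i,a)$, which is not balanced at $i$. For $\beta=0,1$, let $r^\beta$ be the constant string $\beta\cdots\beta$, and put

$$z^\beta=z+\big(i,\ \sigma_{r^\beta}(z)_i\big).$$

By Composition, $\sigma_{r^\beta}(z^\beta)=\sigma_{r^\beta}(z)$. Applying Eq. (5) to both sides, and noting that $\ell(z^\beta)\le\ell(z)+1$, we find that $p(z^\beta)$ is $p(z)$ or $p(z)\beta$.

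By Lemma 4, the given states supply strings that settle $p(z^0)$ and $p(z^1)$. Either directly or through (C2), we obtain a conflict or a string $x$ that settles $p(z)$. In the latter case $v=\sigma_{\Phi(x)}(z)$ is a balanced solution of $z$. Let $a=v_i$. Then $v$ and $v^a$ are both balanced solutions of $z+(i,a)$, and they differ because only $v$ is balanced at $i$. This is a defect of type (D1). □

It remains to express balance by equations. Let $F_i(v_{-i})$ be the first value $a$ for which $v_{-i}+(i,a)$ is balanced at $i$, or a default value if there is none. The range has polynomial size, so a circuit for $F_i$ can try every value. The reduction outputs the system $x_i=F_i(x_{-i})$.

Suppose we are handed a solution or a defect of this system. For every state $v$ occurring in it and every $i$, count the values $a$ that balance $v_{-i}+(i,a)$ at $i$. A count of zero gives a balanced defect (D2) for the action $v_{-i}$, and a count above one gives a balanced defect (D1). In either case Lemma 5 yields a conflict.

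If every count is one, then at these states satisfying equation $i$ is the same as being balanced at $i$. A defect is then a balanced defect and yields a conflict. A solution $v$ of the empty action yields the fixed point $p(v)$, by Lemma 4.

Every defect thus leads to a conflict, so the reduction is promise-preserving. □

### 5.4 Proof of Membership

We reduce CAUSAL SOLUTION to ORDERED SOLUTION. The use of registers that hold verified partial results follows the pebbling constructions of [Bitansky et al., 2015] and [Fearnley et al., 2020].

Fix an injective encoding of states by $L$ bits. For each action $z$ that fixes exactly $X_1,\ldots,X_j$, we define an ordered system $\Phi_z$ and a map $\mathrm{out}_z$ from its strings to states. If $j=n$, the only string is empty and $\mathrm{out}_z$ returns $z$.

If $j<n$, write $za$ for $z+(j+1,a)$. A string consists of one $L$-bit register $w_a$ for each $a\in D_{j+1}$, in a fixed order, followed by a string $y$ of the length used at level $j+1$. Register $w_a$ is *valid* if it encodes a solution of $za$, which can be checked from the equations. The map $\Phi_z$ acts as follows.

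- If all registers are valid, it keeps them and sets $y$ to zero.
- Otherwise, let $w_a$ be the first invalid register. The map keeps the earlier registers, replaces $w_a$ by the encoding of $\mathrm{out}_{za}(y)$, sets the later registers to zero, and replaces $y$ by $\Phi_{za}(y)$.

The map $\mathrm{out}_z$ returns the first stored state that solves $z$, or a default state if there is none.

The strings of $\Phi_\emptyset$ have length $L\sum_i|D_i|$. An evaluation makes one recursive call per level, so $\Phi_\emptyset$ has a circuit of polynomial size.

**Lemma 6** *In polynomial time:*

*(i) from a fixed point $s$ of $\Phi_z$ for which $\mathrm{out}_z(s)$ does not solve $z$, one can compute a defect;*

*(ii) from a conflict of $\Phi_z$, one can compute a defect.*

**Proof:** We use downward induction on $j$.

*Base Case:* For $j=n$ both statements are vacuous.

*Inductive Case (i):* Suppose that $w_a$ is the first invalid register of $s$. Then $y$ is a fixed point of $\Phi_{za}$, and $w_a$ encodes $\mathrm{out}_{za}(y)$, which therefore does not solve $za$. The inductive hypothesis gives a defect. If instead all registers are valid, none of the stored states satisfies equation $j+1$, since none solves $z$. They form a defect (D2).

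*Inductive Case (ii):* Let the conflicting strings first differ at position $t$.

Suppose that $t$ lies in $y$. The two strings have the same registers. These are not all valid, for then both images would be 0 at $t$. So the two $y$-parts form a conflict of one system $\Phi_{za}$, and the inductive hypothesis applies.

Suppose that $t$ lies in $w_a$. The earlier registers are the same in both strings. They are all valid, for otherwise both images would again be 0 at $t$. In each string, the image of $w_a$ is either its own valid content or the encoding of $\mathrm{out}_{za}(y)$. In the latter case $y$ is a fixed point of $\Phi_{za}$, because the string is stable after $t$. By (i), either we find a defect or both images encode solutions of $za$. The images differ at $t$, so these solutions form a defect (D1).

Part (i) makes at most one recursive call. Part (ii) makes one call to (ii) or at most two calls to (i). The total time is therefore polynomial. □

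Lemma 6 with $z=\emptyset$ gives the reduction, and part (ii) shows that it is promise-preserving. With Section 5.3 and Theorem 4, this proves Theorem 3. □

## 6 Conclusions

What does an investigator gain by assuming that a system has a unique response to every action? She gains the assurance that tightly controlled experiments determine the outcomes of loosely controlled ones. When variables may have polynomially many values, she does not gain a feasible way of carrying out the inference in general. It can require exponentially many experiments, and with the equations in hand it is as hard as any problem in UEOPL. If her measurements are coarse, the assumption constrains her observations no further than Degeneracy and Composition do.

All three conclusions come from the Tagging Lemma. A tag of about $\log_2 n+1$ bits per variable lets the state record which variables are being forced, and the remaining variables can then respond arbitrarily without creating a second solution.

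Our constructions use ranges that grow with $n$ and equations that read all the other variables. They do not settle the conjecture of [Fearnley et al., 2020] for binary variables, nor the complexity of theories with sparse causal graphs. They show that any general, efficient method of prediction under feedback must draw on some assumption beyond unique solvability, unless every problem in PromiseUEOPL is tractable.
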